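# Closed-loop commitment against two zero-sum followers in a matched linear-quadratic mean-field regime switching game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Li, Xu and Zheng studied a linear-quadratic game in which an open-loop leader faces two followers who play a zero-sum game. We let the leader commit instead to a causal rule that reacts to the state and the noise, but not to the followers' individual controls. Suppose that the state weights are nonnegative, that the leader can offset the followers' inputs, and that she keeps some influence on their payoff up to the horizon. We determine the closure of the set of outcomes she can enforce, in any dimension, with random coefficients, conditional mean-field terms and controlled diffusion. It is described by a common price condition and a dynamic rent constraint. For scalar homogeneous Markov-modulated systems with nondegenerate drift control and positive effort cost, the resulting nonconvex problem has no duality gap, provided one multiplier has a bounded Riccati solution. Without mean-field and terminal terms, and under further nondegeneracy conditions, the optimal multiplier is the running maximum of an index. The value is then not attained and strictly exceeds the team value. The results are applied to the green finance problem.

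## 1. Introduction

### 1.1 Motivation

In the green finance problem of Huang, Li, Xu and Zheng [1], two firms compete for a fixed pool of subsidies. The state is the gap between their shares. Firm 1 invests to close the gap, Firm 2 invests to widen it, and the government wants its conditional mean to be small. In [1] the government announces a control process, which does not change if a firm deviates.

A regulator normally announces a *rule*, which says how policy will respond to the market. Against a single follower, a rule can often produce the team optimum, the outcome the leader would choose if she held all the controls. Zero-sum followers raise two obstacles. A response that punishes one of them rewards the other by the same amount. In addition, the state need not reveal which of them moved it. We ask what a rule can achieve in this situation, and at what cost.

### 1.2 Notations and problem formulation

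#### 1.2.1 Notations

Let $W$ be a one-dimensional Brownian motion. Let $\alpha$ be an independent Markov chain on a finite set $\mathcal M$, with generator $(q_{ij})$ and deterministic initial state. Write $\mathbb F$ and $\mathbb F^\alpha$ for the augmented filtrations of $(W,\alpha)$ and of $\alpha$.

Let $\mathbb G$ be either $\mathbb F^\alpha$ or $\mathbb F$, and set
$$\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal G_t],\qquad \hat h(t)=\mathbb E_th(t),\qquad \tilde h=h-\hat h .$$
The first choice gives the model of [1]. The second gives the model without mean-field terms.

The space of square-integrable $\mathbb F$-progressive processes is $L^2$, with product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $R\gg0$ if $R$ is uniformly positive definite. The letters $K$ and $\delta$ denote positive constants that may change from line to line.

#### 1.2.2 Problem formulation

The leader's control is $v\in L^2$, and the followers' control is $u=(u_1,u_2)\in L^2$. The state in $\mathbb R^n$ satisfies
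$$dx=(Ax+\bar A\hat x+B_Lv+B_Fu+b)\,dt+(Cx+\bar C\hat x+D_Lv+D_Fu+\sigma)\,dW,\qquad x(0)=x_0. \tag{1.1}$$
Follower 1 minimizes and Follower 2 maximizes
$$J_F=\mathbb E\Big\{\int_0^T\big[x^\top Q_Fx+\hat x^\top\bar Q_F\hat x+u^\top R_Fu\big]dt+x(T)^\top G_Fx(T)+\hat x(T)^\top\bar G_F\hat x(T)\Big\}.$$
The leader minimizes $J_L$, which has the same form with state weights $Q_L,\bar Q_L,G_L,\bar G_L$ and control term $v^\top R_Lv$.

All matrices are bounded and progressive, or $\mathcal F_T$-measurable in the case of terminal weights, and $b,\sigma\in L^2$. The state weights are nonnegative definite and $R_L\gg0$. The symmetric matrix $R_F$ has diagonal blocks $R_1,R_2$ with $R_1\gg0$ and $-R_2\gg0$, so $R_F^{-1}$ is bounded. Put
$$\mathbf B_L=\begin{pmatrix}B_L\\ D_L\end{pmatrix},\qquad \mathbf B_F=\begin{pmatrix}B_F\\ D_F\end{pmatrix}=(\mathbf B_1,\mathbf B_2).$$

A leader who observes the state and the noise learns the aggregate input $\mathbf B_Fu$, and nothing more about $u$.

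**Definition 1.** A *rule* is a map $\gamma:L^2\to L^2$ with the following property. For all $t$ and $E\in\mathcal G_t$, if $w=w'$ on $[0,t]\times E$, then $\gamma[w]=\gamma[w']$ on $[0,t]\times E$. Under this rule the leader plays $v=\gamma[\mathbf B_Fu]$.

Every adapted Lipschitz state feedback, with or without memory, defines a rule. When $\mathbb G=\mathbb F^\alpha$, a rule may also use conditional means, that is, industry averages. The constant rules are the leader's strategies in [1].

**Definition 2.** A *strategy* of Follower 1 is a map $a_1:u_2\mapsto u_1$ for which there is a partition $0=t_0<\dots<t_N=T$ with the following property. If $u_2=u_2'$ on $[0,t_k]\times E$ and $E\in\mathcal G_{t_k}$, then $a_1[u_2]=a_1[u_2']$ on $[0,t_{k+1}]\times E$. Strategies of Follower 2 are defined symmetrically.

These are strategies with delay, in the spirit of [2]. By induction over the merged partition, each pair has a unique outcome $u$ with $u_1=a_1[u_2]$ and $u_2=a_2[u_1]$. We treat two cases.

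- **Case (O).** The followers use open-loop controls, that is, constant strategies, as in [1].
- **Case (R).** The followers may react to each other by arbitrary strategies.

An outcome $(v,u)$ is *enforceable* if, for some rule $\gamma$, the control $u$ is the outcome of a saddle point of $J_F$ and $v=\gamma[\mathbf B_Fu]$. It is *uniquely enforceable* if, in addition, every saddle point under $\gamma$ has this outcome.

**Problem (CL).** Describe the enforceable outcomes, and find the infimum $V$ of $J_L$ over them.

### 1.3 Literature review and contributions of this paper

Open-loop stochastic linear-quadratic Stackelberg games were studied by Yong [3], and with zero-sum followers in [1]. Closed-loop commitment goes back to Başar and Selbuz [4] and Papavassilopoulos and Cruz [5]. Zheng, Başar and Cruz [6] constructed causal affine incentives by a function-space method. Xiang and Shi [7] gave sufficient conditions for reaching the team optimum when the followers' controls are observed.

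Our information pattern is the adapted closed-loop pattern of Bensoussan, Chen and Sethi [8], who obtained necessary conditions in the memoryless case. Hernández et al. [9] treated one follower and unobserved noise by stochastic targets. Li, Zhang and Zhu [10] studied a pessimistic leader with several followers.

The closest characterization is due to Averboukh [11]. His game is deterministic, with compact control sets. His leader sees each follower's control, so she can punish a deviator separately. That is not possible here.

The contributions are as follows.

- Under a matching condition and an influence condition, Theorem 2.1 identifies the closure of the enforceable set. Affine rules with a unique equilibrium outcome are enough, so the optimistic and pessimistic values agree. We do not need $J_F$ to be concave in $u_2$, nor the smallness and dominance conditions of [1].
- For scalar homogeneous systems satisfying Assumption (L) below, Theorem 3.1 expresses $V$ through Riccati equations with a nondecreasing multiplier, provided one such multiplier is admissible.
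- Without mean-field and terminal terms, and under nondegeneracy conditions, Theorem 3.2 finds the limiting optimal outcome in feedback form. It also shows that the team value cannot be approached.

Several ideas are borrowed. Comparing deviations that cannot be told apart is standard in the theory of teams [12, 13]. Promised payoffs are used as a state variable in contract theory [14]. The operator in Appendix A solves a causal interpolation problem of the kind studied by Lance [15] and Hopenwasser [16]. Nondecreasing multipliers occur in models of limited commitment [17, 18], and running maxima of an index occur in Bank and El Karoui [19]. None of these results is used in the proofs.

Section 2 describes the enforceable outcomes. Section 3 treats the leader's problem, and Section 4 the green finance problem. Section 5 concludes. The proofs are in the appendices.

## 2. Enforceable outcomes of the Stackelberg-zero-sum game

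To an outcome $(v,u)$ we attach the output
$$y=\Big(\big(Q_F^{1/2}x,\ \bar Q_F^{1/2}\hat x\big)(\cdot),\ \big(G_F^{1/2}x(T),\ \bar G_F^{1/2}\hat x(T)\big)\Big)\in\mathcal H:=L^2\times L^2(\mathcal F_T).$$
Then $J_F=\|y\|^2+\langle u,R_Fu\rangle$. Writing $y_T$ for the terminal component, put
$$(y,y')_t=\mathbb E_t\Big[\int_t^Ty^\top y'\,ds+y_T^\top y_T'\Big],\qquad |y|_t^2=(y,y)_t .$$

Let $\mathcal Yv$ be the output when $x_0,b,\sigma,u$ all vanish. Let $\mathcal N_t$ be the closure of $\{\mathcal Yv: v=0\text{ on }[0,t]\}$, and let $y^t$ be the orthogonal projection of $y$ on $\mathcal N_t$. The *rent* at time $t$ is
$$S_t=|y^t|_t^2 .$$
It is the part of the followers' expected future state payoff that the leader could still take away.

**Assumption (A1)** (matching). There is a bounded progressive matrix $H$ with $\mathbf B_LH\mathbf B_F=\mathbf B_F$.

**Assumption (A2)** (influence). For each $s<T$ there is $v^s\in L^2$, vanishing on $[0,s]$, with $|\mathcal Yv^s|_s\ge1$ a.s.

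The next condition covers the green finance problem.

**Assumption (A3).** $D_L=D_F=0$, $B_LB_L^\top\gg0$ and $Q_F\gg0$.

**Remark 2.1.** Assumption (A3) implies (A1) and lets the leader prescribe the drift. A large constant drift after time $s$ gives (A2). The drift $-\nu x$ after time $t$ makes $\mathbb E|y|_t^2$ tend to zero as $\nu\to\infty$. Hence $S_t=|y|_t^2$ under (A3).

Assumptions (A1) and (A2) also hold, with arbitrary $D_F$, if $\mathbf B_L\mathbf B_L^\top\gg0$ and $Q_F\gg0$.

Define
$$\Sigma=\mathbf B_FR_F^{-1}\mathbf B_F^\top,\qquad \Gamma=\begin{cases}-\mathbf B_2R_2^{-1}\mathbf B_2^\top&\text{in Case (O)},\\ -\Sigma&\text{in Case (R)}.\end{cases}$$
Let $\mathcal K$ be the set of outcomes for which there is a progressive process $p$ such that
$$u=-R_F^{-1}\mathbf B_F^\top p, \tag{2.1}$$
$$Z_t:=S_t-\mathbb E_t\int_t^Tp^\top\Gamma p\,ds\ \ge0\quad\text{a.s., for every }t<T. \tag{2.2}$$

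Condition (2.1) says that both followers face the same *price* $p$ for the aggregate input. Condition (2.2) says that the rent always covers the expected remaining *effort* $e=p^\top\Gamma p$. The effort depends only on $u$:
$$e=-(R_Fu)_2^\top R_2^{-1}(R_Fu)_2\ \text{ in Case (O)},\qquad e=-u^\top R_Fu\ \text{ in Case (R)}.$$
It follows that $\mathcal K$ is closed in $L^2$. It contains every outcome with $u=0$.

**Theorem 2.1.** *Let (A1) and (A2) hold. In each of Cases (O) and (R):*

1. *Every enforceable outcome lies in $\mathcal K$.*
2. *Every element of $\mathcal K$ is an $L^2$-limit of outcomes that are uniquely enforceable by continuous affine rules.*

*Consequently $V=\inf_{\mathcal K}J_L$. The same value results if the leader chooses among rules that admit a saddle point and expects the saddle point worst for her.*

*Under (A3), two further statements hold. The rules in 2 can be chosen as finite-gain state feedbacks with memory, with no instantaneous dependence on $u$. If $x_0\neq0$, every enforceable outcome has $Z_0>0$.*

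*Proof:* See Appendix A. $\square$

## 3. Optimal commitment for the leader

### 3.1 Riccati representation of the value

**Assumption (L).** Assumption (A3) holds, $n=1$, $b=\sigma=0$ and $x_0\ne0$. All coefficients are deterministic functions of $(t,\alpha_t)$. Moreover $\Gamma\gg0$.

Since $D_F=0$, we regard $p,\Sigma,\Gamma$ as scalars, both here and in (L). In Case (O), the condition $\Gamma\gg0$ only says that Follower 2 can move the state. In Case (R), it says that he is the stronger follower.

By Theorem 2.1, $V$ is the infimum of $J_L$ over the *plans* $c=(v,p)\in L^2$ that satisfy
$$dx=(Ax+\bar A\hat x+B_Lv-\Sigma p)\,dt+(Cx+\bar C\hat x)\,dW,$$
$$Z_t=\mathbb E_t\Big[\int_t^T(Q_Fx^2+\bar Q_F\hat x^2-\Gamma p^2)\,ds+G_Fx(T)^2+\bar G_F\hat x(T)^2\Big]\ge0 .$$
We call such plans *feasible*, and we use the càdlàg version of $Z$. The constraint is not convex.

A *multiplier* is a bounded, nondecreasing, right-continuous, $\mathbb F^\alpha$-adapted process $\lambda$ with $\lambda_0>0$. We set $\lambda_{0-}=0$ and put
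$$\beta=B_LR_L^{-1}B_L^\top,\qquad\kappa=\Sigma^2/\Gamma,\qquad Q^\lambda=Q_L-\lambda Q_F .$$
Define $\bar Q^\lambda,G^\lambda,\bar G^\lambda$ in the same way, using $\lambda_T$ in the terminal weights. Consider the Riccati equations
$$\begin{aligned}
P_t&=\mathbb E\Big[G^\lambda+\int_t^T\Big((2A+C^2)P+Q^\lambda-\Big(\beta+\frac\kappa\lambda\Big)P^2\Big)ds\,\Big|\,\mathcal F^\alpha_t\Big],\\
\Pi_t&=\mathbb E\Big[G^\lambda+\bar G^\lambda+\int_t^T\Big(2(A+\bar A)\Pi+(C+\bar C)^2P+Q^\lambda+\bar Q^\lambda-\Big(\beta+\frac\kappa\lambda\Big)\Pi^2\Big)ds\,\Big|\,\mathcal F^\alpha_t\Big].
\end{aligned} \tag{3.1}$$
A multiplier is *admissible* if (3.1) has a bounded solution $(P^\lambda,\Pi^\lambda)$. Its feedback is
$$v=-R_L^{-1}B_L^\top Y,\qquad p=\frac{\Sigma Y}{\lambda\Gamma},\qquad Y=P\tilde x+\Pi\hat x. \tag{3.2}$$

**Theorem 3.1.** *Let (L) hold and $\mathbb G=\mathbb F^\alpha$. Suppose that an admissible multiplier exists, which is the case if $Q_L\gg0$. Then*
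$$V=x_0^2\,\sup\{\Pi_0^\lambda:\lambda\text{ admissible}\}.$$
*If the feedback (3.2) of an admissible $\lambda$ satisfies $Z\ge0$ and $\int_{[0,T]}Z\,d\lambda=0$, it is the unique minimizer of $J_L$ on $\mathcal K$.*

*Proof:* See Appendix B. $\square$

### 3.2 The optimal multiplier

Start the problem at time $t<T$, in regime $i$, with $x(t)=1$. Let $U(t,i)$ be its value, and define the index
$$\ell^*(t,i)=\inf\Big\{\frac{J_L-U(t,i)}{Z_t}:\ \text{feasible plans with }Z_t>0\Big\}.$$
This is the least cost per unit at which the leader can leave a surplus to Follower 2.

**Theorem 3.2.** *Let (L) hold, with either choice of $\mathbb G$. Suppose that all barred coefficients and all terminal weights vanish, that $Q_L\gg0$ and $|\Sigma|\gg0$, and that $q_{ij}>0$ for $i\ne j$. Then*
$$\lambda_t=\sup_{0\le s\le t}\ell^*(s,\alpha_s)\quad(t<T),\qquad \lambda_T=\lambda_{T-}, \tag{3.3}$$
*is an admissible multiplier. Its feedback (3.2), in which $Y=Px$, is the unique minimizer of $J_L$ on $\mathcal K$, and $V=P_0x_0^2$.*

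*Moreover $V>0$, while the team value $\inf_{v,u}J_L$ is zero. No rule attains $V$. In particular, every open-loop Stackelberg equilibrium costs the leader strictly more than $V$.*

*Proof:* See Appendix C. $\square$

Thus a visit to a regime whose index exceeds the current multiplier raises the multiplier for the rest of the game.

**Example 3.1.** Take one regime, $A=C=0$, $Q_F=Q_L=1$ and constant $\beta,\kappa$. For a constant multiplier $\ell\in(0,1)$,
$$P^\ell_t=\sqrt{\frac{1-\ell}{\beta+\kappa/\ell}}\ \tanh\Big((T-t)\sqrt{(1-\ell)(\beta+\kappa/\ell)}\Big).$$
The function $\ell\mapsto P_0^\ell$ has an interior maximum, where $Z_0=-x_0^2\partial_\ell P_0^\ell=0$. The integrand of $Z$ is $x^2(1-\kappa P^2/\ell^2)$. It changes sign once, from negative to positive, so $Z\ge0$. Therefore
$$V=x_0^2\max_{0<\ell<1}P^\ell_0\ \longrightarrow\ \frac{x_0^2}{\sqrt\kappa+\sqrt{\kappa+\beta}}\qquad(T\to\infty).$$

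## 4. Green finance problem

The green finance problem of [1] is scalar and Markov-modulated, with $\mathbb G=\mathbb F^\alpha$ and
$$A=a_0,\quad\bar A=\bar a_0,\quad C=c_0,\quad B_L=b_l,\quad Q_F=q_f,\quad\bar Q_L=\bar q_l .$$
The other state weights vanish, as do $\bar C,D_L,D_F,b,\sigma$. We omit the factor $1/2$ in the costs. Consider
$$\dot k(t,i)+(2a_0+c_0^2)k(t,i)+q_f+\kappa\,k(t,i)^2+\sum_jq_{ij}k(t,j)=0,\qquad k(T,i)=0. \tag{4.1}$$

**Theorem 4.1.** *Suppose that $x_0\ne0$, that $|b_l|,|c_0|,|\Sigma|,q_f,\bar q_l\gg0$, and that $q_{ij}>0$ for $i\ne j$.*

1. *In Case (R) with $\Sigma\gg0$, we have $V=0$.*
2. *If $\Gamma\gg0$ and (4.1) has a solution on $[0,T]$, then Theorem 3.1 applies and $V>0$.*
3. *If $\Gamma\gg0$ and the solution of (4.1) explodes at some $t_*\in(0,T)$, then $V=0$.*

*Proof:* See Appendix D. $\square$

In the third case the government pays the firms with dispersion. Its cost involves only $\hat x$, while the firms' payoff involves $x^2$.

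The numerical data of [1] have $T=1$, $\Sigma\approx(0.035,\,0.022)$, $q_f\le0.2$ and $2a_0+c_0^2\le1.25$. In Case (O), $\kappa\approx(0.106,\,0.190)$. Comparison with $-\dot k=1.45k+0.2$ gives $k<1/2$ on $[0,1]$. For these data, therefore, $V>0$ if the firms use open-loop controls, and $V=0$ if they react to each other.

## 5. Conclusion and outlook

Under matching and influence, a common price and a rent constraint are, up to closure, the only limits on a leader who faces two zero-sum followers. In the scalar settings of Section 3 they lead to Riccati equations with a nondecreasing multiplier.

We have not treated unmatched inputs, unobserved noise, or explosion of (4.1) exactly at time zero. We do not know whether Theorem 3.1 extends to higher dimensions.

## Appendix A

*Proof of Theorem 2.1.* The spaces $\mathcal N_t$ decrease in $t$, and $\mathcal N_t$ is stable under multiplication by bounded $\mathcal G_t$-measurable variables. Hence $y'\perp\mathcal N_t$ implies $(y',\eta)_t=0$ for all $\eta\in\mathcal N_t$. For $t\le s$ and $\eta\in\mathcal N_s$ we also have $(y',\eta)_t=\mathbb E_t(y',\eta)_s$ for every $y'$. In particular,
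$$S_t=|y^t-y^s|_t^2+\mathbb E_tS_s\ \ge\ \mathbb E_tS_s .$$

**Necessity of (2.1).** Let $(a_1,a_2)$ be a saddle point with outcome $(v,u)$. Take $d=(d_1,d_2)\in L^2$ with $\mathbf B_Fd=0$, supported in one cell of the merged partition.

For $\varepsilon\in\mathbb R$, let $\check u$ be the outcome of the strategies $a_1[\,\cdot-\varepsilon d_2]$ and $a_2[\,\cdot+\varepsilon d_1]$. Because of the delay, $\check u=u$ up to the end of that cell. Put
$$u^+=(\check u_1+\varepsilon d_1,\ \check u_2),\qquad u^-=(\check u_1,\ \check u_2-\varepsilon d_2).$$
Then $u^+$ results from a constant strategy of Follower 1 against $a_2$. Likewise, $u^-$ results from a constant strategy of Follower 2 against $a_1$.

The two controls have the same aggregate input, so they produce the same state. The saddle inequalities give
$$0\le J_F(u^+)-J_F(u^-)=2\varepsilon\langle R_Fu,d\rangle+O(\varepsilon^2).$$
Thus $R_Fu$ is pointwise orthogonal to $\ker\mathbf B_F$. This is (2.1), with $p$ obtained from the pseudoinverse of $\mathbf B_F^\top$.

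**Necessity of (2.2).** Fix $t$ and $E\in\mathcal G_t$. Let Follower 2 change his control only on $(t,T]\times E$. In Case (O) he plays there the pointwise maximizer of $u^\top R_Fu$, given $u_1$. In Case (R) he plays zero.

By Definitions 1 and 2, the new outcome $(v',u')$ equals $(v,u)$ off this set. On the set, $u'^\top R_Fu'\ge u^\top R_Fu+e$. By (A1),
$$y'-y=\mathcal Y\big(v'-v+H\mathbf B_F(u'-u)\big)\in1_E\mathcal N_t ,$$
so $\|y'\|^2-\|y\|^2\ge-\mathbb E[1_ES_t]$. The deviation cannot raise $J_F$. Hence $\mathbb E[1_EZ_t]\ge0$, which proves (2.2).

Under (A3) we have $S_0=\|y\|^2$. The same deviation with $t=0$ and $E=\Omega$ gives $Z_0\ge\|y'\|^2$, and this is positive if $x_0\ne0$.

**Sufficiency.** Fix $(v,u)\in\mathcal K$, with price $p$. Whenever we change $u$ to $u'$, we add $H\mathbf B_F(u-u')$ to $v$. This leaves the state and the rent unchanged.

**Step 1. Creating slack.** Fix $s<T$ and $M>0$, and put
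$$\mathcal D=\{t>s\}\cup\{|p|>M\},\qquad p^0=p1_{\mathcal D^c},\qquad t_k=kh,\qquad h=s/N .$$
On $(t_k,t_{k+1}]$ set $p^*=p^0(1-\theta_k1_{\{e>0\}})^{1/2}$, and after $s$ set $p^*=0$. Let $e^0,e^*$ be the corresponding efforts.

The factors $\theta_k$ are chosen backward in $k$. Each is the least $\mathcal G_{t_k}$-measurable value in $[0,1]$ for which
$$Z^*_{t_k}:=S_{t_k}-\mathbb E_{t_k}\int_{t_k}^se^*dt\ge0 .$$
The value $1$ always works, because $S$ is a supermartingale and $Z^*_{t_{k+1}}\ge0$.

Let $\chi_k=\mathbb E_{t_k}\int_{t_k}^s(e^0-e^*)dt$ be the effort removed. Then
$$Z^*_{t_k}=Z_{t_k}+\mathbb E_{t_k}\int_{t_k}^T1_{\mathcal D}\,e\,dt+\chi_k .$$
Where $\theta_k>0$, we have $Z^*_{t_k}=0$. Where $\theta_k=0$, we have $\chi_k=\mathbb E_{t_k}\chi_{k+1}$. Backward induction gives $\chi_k\le\mathbb E_{t_k}\int_{t_k}^T1_{\mathcal D}|e|\,dt$.

For every $\varepsilon>0$, the controls attached to $p^*$ and $p^0$ satisfy
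$$\|u^*-u^0\|^2\le\frac{\chi_0}\varepsilon+\mathbb E\int_0^T|u|^21_{\{0<e<\varepsilon|u|^2\}}dt .$$
So $u^*\to u$ as $s\uparrow T$ and $M\uparrow\infty$, uniformly in $N$.

Now add $\eta\zeta v^s$ to the leader's control. Here $\eta>0$ is small, and $\zeta=\pm1$ is $\mathcal G_s$-measurable with $\zeta(y,\mathcal Yv^s)_s\ge0$. By (A2), this raises $S_t$ by at least $\eta^2$ for every $t\le s$.

After relabelling, we have an outcome as close as we wish to the original one, with
$$|p|\le M,\qquad p=0\text{ after }s,\qquad Z_{t_k}\ge\eta^2\quad(0\le k\le N). \tag{A.1}$$
The numbers $s,M,\eta$ are now fixed, and $N$ is still arbitrary.

**Step 2. An ideal response.** Write $S_k=S_{t_k}$ and $Z_k=Z_{t_k}$. For $w\in L^2$ and $1\le k\le N$, define
$$e_k=\mathbb E_{t_k}\int_{t_{k-1}}^{t_k}e\,dt,\qquad \xi_k(w)=\mathbb E_{t_k}\int_{t_{k-1}}^{t_k}p^\top w\,dt,$$
$$r_0=0,\qquad r_k=r_{k-1}+\frac{\xi_k(w)-e_kr_{k-1}}{Z_k}. \tag{A.2}$$
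Put $\Delta_k=y^{t_k}-y^{t_{k+1}}$ for $k<N$, and $\Delta_N=y^{t_N}$. Define
$$L_0w=\sum_{k=1}^N(r_k-r_{k-1})\,y^{t_k}=\sum_{k=1}^Nr_k\Delta_k .$$
By (A.1), the variables $(1+S_k)/Z_k$ are bounded. Hence $L_0$ and the maps $w\mapsto r_k$ are bounded linear operators, and all the terms below are integrable.

We have $S_k=Z_k+\mathbb E_{t_k}\sum_{j>k}e_j$, and $(y^{t_j},y^{t_k})_{t_k}=S_k$ for $j\le k$. Summation by parts gives
$$\langle y,L_0w\rangle=\mathbb E\sum_k(r_k-r_{k-1})S_k=\mathbb E\sum_k\big[(r_k-r_{k-1})Z_k+r_{k-1}e_k\big]=\langle p,w\rangle, \tag{A.3}$$
$$\|L_0w\|^2=\mathbb E\sum_k(r_k^2-r_{k-1}^2)S_k=\mathbb E\sum_k\big[(r_k^2-r_{k-1}^2)Z_k+r_{k-1}^2e_k\big]. \tag{A.4}$$

**Step 3. Concavity for Follower 2.** Let $u^\dagger=(0,-R_2^{-1}\mathbf B_2^\top p)$ in Case (O), and $u^\dagger=u$ in Case (R). In both cases,
$$p^\top\mathbf B_Fu^\dagger=e,\qquad u^{\dagger\top}R_Fu^\dagger=-e,\qquad (R_Fu^\dagger)_2=-\mathbf B_2^\top p .$$
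For $g\in L^2$, define $d$ recursively by
$$d=r_{k-1}u^\dagger+(0,g)\ \text{ on }(t_{k-1},t_k],\qquad d=(0,g)\ \text{ after }s, \tag{A.5}$$
where $r$ is computed from $w=\mathbf B_Fd$.

Put $\xi_k'=\xi_k(\mathbf B_2g)$. Then $r_k-r_{k-1}=\xi_k'/Z_k$, and therefore $\|d\|\le K\|g\|$. Moreover,
$$\langle d,R_Fd\rangle=\langle g,R_2g\rangle-\mathbb E\sum_k\big[r_{k-1}^2e_k+2r_{k-1}\xi_k'\big].$$
Adding (A.4), we obtain
$$\|L_0\mathbf B_Fd\|^2+\langle d,R_Fd\rangle=\langle g,R_2g\rangle+\mathbb E\sum_k\frac{\xi_k'^2}{Z_k}\le-\delta\|g\|^2 \tag{A.6}$$
for large $N$. Indeed, the last sum is at most $hM^2\eta^{-2}\|\mathbf B_2g\|^2$. Fix such an $N$.

**Step 4. The rule.** Let $\varepsilon>0$. Since $\Delta_k\in\mathcal N_{t_k}$, we can choose a control $v_k$ vanishing on $[0,t_k]$ and an event $E_k\in\mathcal G_{t_k}$ such that:

- $\mathbb P(E_k^c)\le\varepsilon$;
- $|\mathcal Yv_k-\Delta_k|_{t_k}\le\varepsilon$ on $E_k$;
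- $\mathbb E_{t_k}\int_0^T|v_k|^2dt$ is bounded on $E_k$.

Define the bounded operators
$$\Theta w=\sum_kr_k1_{E_k}v_k,\qquad L=\mathcal Y\Theta,\qquad L_1w=\sum_kr_k1_{E_k}\Delta_k .$$
Then $\|L-L_1\|\le K\varepsilon$. The $\Delta_k$ remain mutually orthogonal after multiplication by $\mathcal G_{t_k}$-measurable factors. Hence
$$\|L_1w\|\le\|L_0w\|,\qquad\langle y,(L_0-L_1)w\rangle=\Big\langle\sum_k1_{E_k^c}\Delta_k,\ L_0w\Big\rangle .$$
Two conclusions follow. By (A.3), $p':=L^*y$ tends to $p$ as $\varepsilon\to0$. For small $\varepsilon$, the inequality in (A.6) holds with $L$ in place of $L_0$ and a smaller $\delta$.

Put $u'=-R_F^{-1}\mathbf B_F^\top p'$ and
$$\gamma[w]=v-H(w-\mathbf B_Fu)+\Theta(w-\mathbf B_Fu').$$
This is a rule, because $\mathbb E_{t_k}X=\mathbb E_tX$ whenever $X$ is $\mathcal F_{t_k}$-measurable and $t\ge t_k$.

If the followers play $u'+d$, the output is $y+L\mathbf B_Fd$. By the choice of $u'$, the linear terms cancel, and
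$$J_F(u'+d)-J_F(u')=\|L\mathbf B_Fd\|^2+\langle d,R_Fd\rangle. \tag{A.7}$$

Let $a_2$ be the constant strategy $u_2'$. Against it, (A.7) is at least $\langle d_1,R_1d_1\rangle$.

Let $a_1$ play $u_1'+r_{k-1}u_1^\dagger$ on $(t_{k-1},t_k]$ and $u_1'$ after $s$, with $r$ computed from the past of $\mathbf B_Fd$. In Case (O) this strategy is constant. Against $a_1$, every deviation has the form (A.5), so (A.7) is at most $-\delta\|g\|^2$.

Thus $(a_1,a_2)$ is a saddle point with outcome $u'$. The pair $(\gamma[\mathbf B_Fu'],u')$ tends to $(v,u)$ as $\varepsilon\to0$.

For uniqueness, let $(a_1',a_2')$ be another saddle point. Then
$$J_F(u')\le J_F(a_1',a_2)\le J_F(a_1',a_2')\le J_F(a_1,a_2')\le J_F(u').$$
By the strict bounds just proved, both mixed pairs have outcome $u'$. So $a_1'[u_2']=u_1'$ and $a_2'[u_1']=u_2'$, and the outcome of $(a_1',a_2')$ is $u'$.

**Step 5. Finite gain under (A3).** Let $x^r$ be the state generated by the controls $(v+\Theta\mathbf B_Fd,\ u)$. At time $t$, it depends on the followers only through the $r_k$ with $t_k\le t$. Replace the rule by
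$$v-H\mathbf B_F(u'-u)+\Theta\mathbf B_Fd-\nu B_L^\top(B_LB_L^\top)^{-1}(x-x^r).$$
The difference $X=x-x^r$ solves
$$dX=\big((A-\nu I)X+\bar A\hat X+B_Fd\big)dt+(CX+\bar C\hat X)\,dW,\qquad X(0)=0.$$
For large $\nu$, Itô's formula gives $\sup_t\mathbb E|X(t)|^2\le K\|B_Fd\|^2/\nu$. So $L$ changes by an operator of norm $O(\nu^{-1/2})$ that does not depend on $u'$. Step 4 applies with $p'$ and $u'$ defined from the new $L$. $\square$

## Appendix B

*Proof of Theorem 3.1.* Put $m=\hat x^2$, $\varrho=\mathbb E_t\tilde x^2$ and $\mathbf b=(B_L,-\Sigma)$. Conditioning on $\alpha$ gives
$$\dot m=2(A+\bar A)m+2\mathbf b\hat c\,\hat x,\qquad \dot\varrho=(2A+C^2)\varrho+(C+\bar C)^2m+2\mathbf b\,\mathbb E_t[\tilde c\tilde x]. \tag{B.1}$$

**Step 1. Weak duality.** Let $\mathcal L(c,\lambda)=J_L-\mathbb E\int_{[0,T]}Z\,d\lambda$. By optional projection and Fubini's theorem, $\mathcal L$ is the quadratic cost with state weights $Q^\lambda,\bar Q^\lambda,G^\lambda,\bar G^\lambda$ and control cost $v^\top R_Lv+\lambda\Gamma p^2$.

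For admissible $\lambda$, the product rule applied to $P\varrho+\Pi m$ gives
$$\mathcal L(c,\lambda)=\Pi_0x_0^2+\mathbb E\int_0^T\Big[\big|R_L^{1/2}(v+R_L^{-1}B_L^\top Y)\big|^2+\lambda\Gamma\Big(p-\frac{\Sigma Y}{\lambda\Gamma}\Big)^2\Big]dt. \tag{B.2}$$
On feasible plans $J_L\ge\mathcal L$. This proves $V\ge\Pi_0x_0^2$ and the last assertion of the theorem. Subtracting a bounded linear feedback from $c$ is an affine homeomorphism of $L^2$. So (B.2) also shows that $\mathcal L(\cdot,\lambda)$ is uniformly convex.

Suppose that $Q_L\gg0$ and that $\lambda$ is a small constant $\ell$. Take $K\ge G_F+\bar G_F$. Then $-K\ell$ is a subsolution of both equations in (3.1), and dropping the quadratic terms gives upper bounds. So $\ell$ is admissible.

From now on, fix an admissible multiplier $\lambda^0$.

**Step 2. Penalization.** Let $\Lambda_N$ be the set of right-continuous, nondecreasing, $\mathbb F^\alpha$-adapted processes with values in $[0,N]$. Take $N$ so large that $\lambda^0\in\Lambda_N$, and put
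$$V_N=\inf_c\sup_{\lambda\in\Lambda_N}\mathcal L(c,\lambda)\le V .$$
Let $c$ attain this infimum within $1/N$. Test with the processes $0$, $\lambda^0$ and $N1_{\{Z_\tau<0\}}1_{[\tau,T]}$, where $\tau$ is any $\mathbb F^\alpha$-stopping time. This gives
$$J_L(c)\le V_N+1/N,\qquad\|c\|\le K,\qquad\mathbb EZ_\tau^-\le K/N .$$

Now let $\varepsilon=N^{-1/2}$ and
$$\tau=\inf\Big\{t:Z_t+\varepsilon\,\mathbb E_t\int_t^Te\,ds<0\Big\}\wedge T .$$
Replace $p$ by $p'=\sqrt{1-\varepsilon}\,p1_{[0,\tau)}$, and adjust $v$ so that $x$ is unchanged. The new plan is feasible because $e\ge0$.

By right-continuity, $\varepsilon\,\mathbb E\int_\tau^Te\,ds\le\mathbb EZ_\tau^-$. Hence $\|p-p'\|^2\le KN^{-1/2}$, and $V_N\to V$.

**Step 3. Hidden convexity.** We claim the following. For each finite convex combination $\sum_j\theta_j\mathcal L(c_j,\cdot)$ and each $\varepsilon>0$, some plan $c$ satisfies
$$\mathcal L(c,\cdot)\le\sum_j\theta_j\mathcal L(c_j,\cdot)+\varepsilon\quad\text{on }\Lambda_N .$$

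For small $h$ and $\eta$, let $c_*$ be the plan with $p=0$ and $v=\eta B_L^\top\operatorname{sgn}(W_{h/2})1_{(h/2,h]}$. It has $m>0$, since $\hat v=0$. Its conditional variance at time $h$ is a nonnegative quadratic in $\eta$ with a positive leading coefficient. So that variance is a.s. positive for all but countably many $\eta$. By (B.1), it stays positive on $[h,T]$.

The function $\mathcal L$ is continuous in $c$, uniformly on $\Lambda_N$. At the cost of $\varepsilon$, we may therefore assume that all $c_j$ equal $c_*$ on $[0,h]$, and that $c_*$ occurs with positive weight. Then $m=\sum\theta_jm_j$ and $\varrho=\sum\theta_j\varrho_j$ are positive on $[h,T]$.

Let $c=c_*$ on $[0,h]$. Afterwards let $c=\bar\phi\hat x+\phi\tilde x$, where
$$\bar\phi=\frac1m\sum_j\theta_j\hat c_j\hat x_j,\qquad\phi=\frac1\varrho\sum_j\theta_j\mathbb E_t[\tilde c_j\tilde x_j].$$
These gains are $\mathbb F^\alpha$-progressive and pathwise square integrable, so the state equation can be solved conditionally on $\alpha$. By uniqueness for the linear equations (B.1), its conditional moments are $m$ and $\varrho$.

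The state costs of $c$ are thus the averages of those of the $c_j$. By the Cauchy–Schwarz inequality, $\mathbb E_t[v^\top R_Lv]$ and $\mathbb E_tp^2$ are at most the corresponding averages. Hence $c\in L^2$, and the claim follows.

As a set of pairs $(\lambda,\lambda_T)$, $\Lambda_N$ is convex and weakly compact in $L^2\times L^2(\mathcal F_T)$. Each $\mathcal L(c,\cdot)$ is affine and norm continuous on it, hence weakly continuous.

Kneser's minimax theorem [20] gives $\inf\max=\max\inf$ for a biaffine function on a product of convex sets, if the maximizing set is compact and the function is upper semicontinuous on it. Apply it to finite mixtures of plans and to $\Lambda_N$. Together with the claim, it yields $\lambda\in\Lambda_N$ with $\inf_c\mathcal L(c,\lambda)=V_N$.

**Step 4. Admissibility.** The quadratic functional $\mathcal L(\cdot,\lambda)$ is bounded below, hence convex. So for $\lambda'=(1-\varepsilon)\lambda+\varepsilon\lambda^0$, the functional $\mathcal L(\cdot,\lambda')$ is uniformly convex. Its part on $[t,T]$, started from $x(t)=\xi$, is then at least
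$$\delta\|c\|^2-K\|c\|(\mathbb E\xi^2)^{1/2}-K\mathbb E\xi^2\ \ge\ -K'\mathbb E\xi^2. \tag{B.3}$$

Put $h_M(P)=\max_{|z|\le M}(2zP-z^2)$ and
$$\Phi_M(\ell,P)=\beta h_M(P)+\kappa\ell\,h_M(P/\ell). \tag{B.4}$$
Replace the quadratic terms in (3.1) by $\Phi_M(\lambda',P)$ and $\Phi_M(\lambda',\Pi)$. The resulting Lipschitz equations have bounded solutions, and these are bounded above uniformly in $M$.

Use the feedback (3.2), with $P,\Pi$ truncated at level $M$ in $v$, and with $P/\lambda',\Pi/\lambda'$ truncated at level $M$ in $p$. By (B.1), its cost from $(t,\xi)$ is $\mathbb E[P_t\tilde\xi^2+\Pi_t\hat\xi^2]$.

Take $\xi=1_E$ and $\xi=1_E\operatorname{sgn}W_t$ in (B.3), with $E\in\mathcal G_t$ and $t>0$. This gives $\Pi,P\ge-K'$, uniformly in $M$. So the truncation is inactive for large $M$, and $\lambda'$ is admissible. By (B.2),
$$\Pi_0^{\lambda'}x_0^2=\inf_c\mathcal L(c,\lambda')\ge(1-\varepsilon)V_N+\varepsilon\Pi_0^{\lambda^0}x_0^2 .$$
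Let $\varepsilon\to0$, and then $N\to\infty$. $\square$

## Appendix C

*Proof of Theorem 3.2.* Here $\Pi=P$, and (B.2) holds for both choices of $\mathbb G$. Choose constants $0<\ell_0<\ell_1$ with
$$2\ell_0Q_F\le Q_L\le\ell_1Q_F .$$
Fix a floor $\underline\ell\in(0,\ell_0]$ and a truncation level $M$. With $\Phi_M$ as in (B.4), put
$$F(\ell,P)=(2A+C^2)P+Q_L-\ell Q_F-\Phi_M(\ell,P).$$
This function is concave, Lipschitz and $C^1$ in $(\ell,P)$. In Steps 1 and 2, $P^\lambda$ denotes the solution of the backward equation with driver $F(\lambda,P)$ and terminal value zero.

**Step 1. A maximizing multiplier.** By comparison and stability, $\lambda\mapsto P_0^\lambda$ is concave and $L^2$-continuous. So it has a maximizer among the multipliers with values in $[\underline\ell,\ell_1]$.

The upper bound $\ell_1$ is no restriction. Indeed, $P^{\ell_1}\le0$, and $F(r\ell,rP)\le rF(\ell,P)$ for $r\ge1$. So once $\lambda$ has passed $\ell_1$, the process $\lambda P^{\ell_1}/\ell_1$ is a supersolution. From that time on,
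$$P^\lambda\le\lambda P^{\ell_1}/\ell_1\le P^{\ell_1}.$$
Hence $P_0^\lambda\le P_0^{\lambda\wedge\ell_1}$.

Let $\lambda$ be the maximizer, with $\lambda_T=\lambda_{T-}$, and write $P=P^\lambda$. Evaluating derivatives along $(\lambda,P)$, set
$$\mu_t=\exp\int_0^t\partial_PF\,ds,\qquad z_t=-\mu_t^{-1}\,\mathbb E_t\int_t^T\mu\,\partial_\ell F\,ds .$$
The derivative of $P_0^\lambda$ in a bounded direction $\eta$ is $\mathbb E\int_0^T\mu\,\partial_\ell F\,\eta\,dt$. Use the directions $1_E1_{[t,T]}$, with $E\in\mathcal F_t^\alpha$, and $\underline\ell-\lambda$. They give
$$z\ge0,\qquad z_0(\lambda_0-\underline\ell)=0,\qquad\int_{(0,T]}z\,d\lambda=0. \tag{C.1}$$

We have $F-P\partial_PF-\ell\partial_\ell F=Q_L+\beta\min(|P|,M)^2$. Integration by parts and (C.1) give
$$\mu_t(P_t+\lambda_tz_t)=\mathbb E_t\int_t^T\mu\big(Q_L+\beta\min(|P|,M)^2\big)ds>0\qquad(t<T). \tag{C.2}$$

For $\ell\ge\underline\ell$, let $\tau_\ell=\inf\{t:\lambda_t>\ell\}\wedge T$. By (C.1) and right-continuity, $z_{\tau_\ell}=0$. Hence $P_{\tau_\ell}\ge0$. Since $\beta\gg0$, variation of constants in the equation for $P$ gives
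$$\mathbb E_{\tau_\ell}\int_{\tau_\ell}^Th_M(P)\,ds\le K. \tag{C.3}$$
Here and in Steps 2 and 3, the constants do not depend on $M$ or $\underline\ell$.

**Step 2. Removing the truncation.** For the chain started at $(t,i)$, let $\mathcal P(t,i,\ell)$ be the supremum of $P_t^{\lambda'}$ over multipliers $\lambda'\ge\ell$. It is finite, concave and nonincreasing in $\ell$, hence continuous in $\ell$. For each $t$,
$$P_t=\mathcal P(t,\alpha_t,\lambda_t)\quad\text{a.s.} \tag{C.4}$$

The inequality $\le$ follows by conditioning on the past. Suppose it is strict with positive probability. Then for some regime $i$, rational $\ell$ and $\varepsilon>0$, the event
$$\{\alpha_t=i,\ \lambda_t\le\ell,\ P_t<\mathcal P(t,i,\ell)-\varepsilon\}$$
has positive probability. On this event, switch at time $t$ to a nearly optimal multiplier for $\mathcal P(t,i,\ell)$. This strictly raises $P_0$, a contradiction.

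For the constant multiplier $\ell_0$, the function $\delta(T-t)$ is a subsolution when $\delta$ is small. Hence
$$\mathcal P(t,i,\ell)\ge\delta(T-t)\qquad(\ell\le\ell_0). \tag{C.5}$$

Now fix $\ell\in[\ell_0,\ell_1]$, and put $\psi(t)=\max_j\mathcal P(t,j,\ell)^-$. We have $F(\ell,P)\ge-K_0(1+|P|)^2$ for a constant $K_0$. Keep the multiplier equal to $\ell$ on $[t,r)$, and continue nearly optimally from $r$. Comparison gives
$$\frac1{1+\psi(r)}\le\frac1{1+\psi(t)}+K_0(r-t).$$

Suppose that $t<T$, that $\mathbb P(\tau_\ell\le t)>0$, and that $1+\psi(t)\ge M'$ for some $M'\le M$. Then $\psi(r)\ge\varphi(r-t)$, where
$$\varphi(s)=\big((1/M'+K_0s)^{-1}-1\big)^+ .$$
Since $\psi(T)=0$, the function $\varphi$ vanishes beyond $T-t$.

All transition rates are positive. So, given $\mathcal F_t^\alpha$, each regime has probability at least $\delta(r-t)$ at time $r$. On $\{\tau_\ell\le t\}$ we have $\lambda_r\ge\ell$. By (C.4), the event $P_r\le-\varphi(r-t)$ then has conditional probability at least $\delta(r-t)$. Thus (C.3) yields
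$$\int_0^\infty s\,\varphi(s)^2ds\le K .$$
The left side tends to infinity with $M'$. So there is a constant $M_0$ such that, for $M\ge M_0$, we have $\psi(t)\le M_0$ whenever $\mathbb P(\tau_\ell\le t)>0$.

On $\{\lambda_t\le\ell_0\}$, (C.4) and (C.5) give $P_t\ge0$. On the complement, every rational $\ell\in(\ell_0,\lambda_t)$ has $\tau_\ell\le t$. Letting $\ell\uparrow\lambda_t$ in (C.4) gives $P_t\ge-M_0$ a.s. Also $P\le K$, by dropping the negative terms of $F$.

For large $M$, the truncation is therefore inactive. So $\lambda$ is admissible, and $-\partial_\ell F=Q_F-\kappa P^2/\lambda^2$.

**Step 3. Removing the floor.** Put $\tau=\tau_{\underline\ell}$. Before $\tau$ we have $\lambda=\underline\ell$ and $P_t\ge\delta(T-t)$. In particular, $\mu_s\le K\mu_r$ for $r\le s\le\tau$. Since $z_\tau=0$,
$$z_0=\mathbb E\int_0^\tau\mu\,\big(Q_F-\kappa P^2/\underline\ell^{\,2}\big)\,dt .$$
The bracket is bounded above, and on $[0,T/2]$ it tends uniformly to $-\infty$ as $\underline\ell\to0$. So for small $\underline\ell$ the integral is pathwise nonpositive. Fix such a floor. Then $z_0=0$.

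**Step 4. Optimality.** Under the feedback (3.2), the conditional mean of $x(t)^2$ given $\alpha$ is $x_0^2\mu_t$, and $Z_t=z_t\,\mathbb E_tx(t)^2$. So the feedback is feasible and $\int_{[0,T]}Z\,d\lambda=0$. By (B.2), it is the unique minimizer on $\mathcal K$, and $V=P_0x_0^2$. By (C.2), $V>0$.

The minimizer has $Z_0=0$, so by Theorem 2.1 it is not enforceable. Hence no rule attains $V$. An open-loop Stackelberg equilibrium is enforced by a constant rule in both cases, because reacting does not help against a fixed control. It therefore costs more than $V$.

The team value is zero: take $v=0$ and $p=\nu x/\Sigma$, and let $\nu\to\infty$.

**Step 5. The index.** Consider the problem started at $(t,i)$ with $x(t)=1$. Call an admissible multiplier *complementary* if $z\ge0$ and $\int_{(t,T]}z\,d\lambda=0$. We claim that such a multiplier satisfies
$$\lambda_t\ge\ell^*(t,i),\qquad\text{with equality if }z_t=0. \tag{C.6}$$

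By (B.2), every feasible plan satisfies $J_L-\lambda_tZ_t\ge P_t$, with equality for the feedback (3.2). In particular, $U(t,i)\ge P_t$.

If $z_t>0$, the feedback itself has $(J_L-U)/Z_t\le\lambda_t$. This proves (C.6) in that case.

If $z_t=0$, then $U=P_t>0$, and the same inequality gives $\ell^*\ge\lambda_t$. For the converse, modify the feedback plan on $[t,t+h]$. Multiply $p$ by $1-\varepsilon$, and add $-\varepsilon R_L^{-1}B_L^\top\Sigma p/\beta$ to $v$. The state is unchanged, the plan stays feasible, and
$$Z_t=(2\varepsilon-\varepsilon^2)\,\mathbb E\int_t^{t+h}\Gamma p^2ds,\qquad J_L-U=2\varepsilon\,\mathbb E\int_t^{t+h}\lambda\Gamma p^2ds+O(\varepsilon^2).$$
Let $\varepsilon\to0$, and then $h\to0$. Since $P_t>0$ and $\lambda,P$ are right-continuous, the ratio tends to $\lambda_t$. This proves (C.6).

Return to the multiplier of Steps 1–3. Condition on the history of the chain up to a jump time, or up to time zero. Condition further on the absence of jumps until $t$, an event of positive probability for every later $t<T$. The continuation is complementary. So almost surely, (C.6) holds with $i=\alpha_t$ for all $t<T$ at once.

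Hence $\lambda_t\ge\sup_{s\le t}\ell^*(s,\alpha_s)$. Conversely, $\lambda_0=\ell^*(0,\alpha_0)$. For $\lambda_0\le\ell<\lambda_t$, we have $\tau_\ell\le t$ and
$$\ell\le\lambda_{\tau_\ell}=\ell^*(\tau_\ell,\alpha_{\tau_\ell}).$$
This proves (3.3). $\square$

## Appendix D

*Proof of Theorem 4.1.*

1) Here $\Gamma<0$, so (2.2) always holds. Take $v=0$ and $p=\nu x$. Then $J_L\to0$ as $\nu\to\infty$.

2) For a constant multiplier $\ell$, the first equation of (3.1) is solved by $P=-\ell k^\ell$, where $k^\ell$ solves (4.1) with $\kappa+\ell\beta$ in place of $\kappa$. By continuous dependence, $k^\ell$ exists on $[0,T]$ and is uniformly bounded for small $\ell$.

The source term in the equation for $\Pi$ is $\bar q_l-\ell(q_f+c_0^2k^\ell)$, which is uniformly positive for small $\ell$. So $\Pi$ exists on $[0,T]$ and $\Pi_0>0$. Theorem 3.1 gives $V>0$.

3) Take $h<t_*/2$, $t_1\in(t_*,T)$ and $v=0$. Choose $p$ as follows.

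- On $[0,h]$, let $p$ be $\mathbb F^\alpha$-adapted and such that $\hat x(t)=x_0(1-t/h)$. Then $|p|\le K/h$.
- On $(h,t_1]$, let $p=0$.
- On $(t_1,T]$, let $p=-\Sigma\,k(t,\alpha_t)\,x/\Gamma$.

Then $\hat x=0$ after $h$, so $J_L\le Kh$.

Note that $k\ge0$. By (B.1) and (4.1), $Z_t=k(t,\alpha_t)\varrho(t)\ge0$ for $t\ge t_1$. Hence $Z\ge0$ on $[h,T]$.

Since $|c_0|\gg0$, (B.1) gives $\varrho(t_1)\ge\delta h$, with $\delta$ independent of $t_1$. For $t\le h$, each regime has conditional probability bounded below at time $t_1$. Therefore
$$Z_t\ge\delta h\max_jk(t_1,j)-K/h\qquad(t\le h).$$
This is positive when $t_1$ is close to $t_*$. The plan is then feasible, so $V\le Kh$. Let $h\to0$. $\square$
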